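# The Price of a Target Sample: Converting Source Data into Target Data in Linear and One-hidden Layer Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transfer learning bounds are often summarized by saying that one source sample is worth some number of target samples. We ask whether this is literally true: how many labeled source samples are needed to manufacture $m$ labeled samples that are close in total variation to genuine target samples? For linear regression with Gaussian features we answer this for every pair of covariances, up to constants that depend only on the accuracy. The price has two parts. One is an exchange rate per sample, given by the largest target-to-source variance ratio. The other is a one-time fee, given by a squared Wasserstein distance. We find the sharp constant in each part when the other is negligible. In particular, conversion can succeed with far fewer samples than the dimension. For ReLU networks of logarithmic width we show that such cheap conversion fails.

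## 1 Introduction

Mousavi Kalan, Fabian, Avestimehr and Soltanolkotabi [1] prove minimax lower bounds for transfer learning with Gaussian features. Their bounds involve transfer coefficients $r_S$ and $r_T$, and they interpret $r_S/r_T$ as the worth of a source sample, measured in target samples, when the tasks are close. This interpretation rests on a lower bound for one loss function. It suggests a stronger question.

*Can source samples actually be turned into target samples? At what rate? Must one learn the model first? Does the answer differ between linear models and neural networks?*

Conversion lets every estimator, test and confidence set designed for target data run on source data with almost the same guarantees. The obvious method draws fresh target features and predicts their labels. It needs at least $d$ samples in dimension $d$, since otherwise a fresh feature vector lies outside the span of the data.

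We show that one can do much better by choosing the new features inside that span. Suitable data-dependent linear combinations of the source features have, up to small error, the joint law of independent target features. The same combinations of the labels supply the new labels. We determine how many source samples this takes and prove that no converter can do substantially better.

**Related work.** Minimax estimation under covariate shift was sharpened after [1] in [2, 3]. Those results concern a fixed loss. Our criterion is Le Cam's deficiency [4]. For fixed designs, Hansen and Torgersen [5] showed that one Gaussian linear experiment can simulate another exactly when their Gram matrices are ordered. We use their mechanism for the labels. Our main task is to couple two random designs so that this ordering holds, even when both Gram matrices are singular.

Sample amplification [6, 7] showed that data can be manufactured without learning, with the same input and output distribution. The regression reductions in [8] transform labels and keep the features.

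The closest work in technique is by Montanari and Zhou on exceptional projections of Gaussian point clouds. They prove a sharp Wasserstein radius for the attainable one-dimensional empirical distributions [9] and construct projections by an incremental algorithm [10]. Our lower bound has the same geometry, and our averaging step follows their incremental idea. Their results concern weak convergence of empirical distributions for a fixed number of projections. Here we need the entire joint law in total variation, for any number of samples. To our knowledge, the price of conversion has not been determined before.

## 2 Problem Setup

### 2.1 Transfer Learning Models

As in [1], source and target features have laws $\mathcal N(0,\Sigma_S)$ and $\mathcal N(0,\Sigma_T)$ on $\mathbb R^d$. The covariances are known and positive definite. The label noise is $w\sim\mathcal N(0,\sigma^2I_k)$, with $\sigma>0$ known.

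**Linear model.** Here $y=Wx+w$.

**One-hidden layer model.** Here $y=V\varphi(Wx)+w$, where $\varphi$ is the ReLU and $V\in\mathbb R^{k\times\ell}$ is known.

The parameters $W_S,W_T$ are unknown, with no norm constraint. We write $\mathbb P_{W_S}$ and $\mathbb Q_{W_T}$ for the laws of one source and one target sample. The transfer distance of [1] is $\rho(W_S,W_T)=\|\Sigma_T^{1/2}(W_S-W_T)^\top\|_F$.

### 2.2 Minimax Framework for Sample Conversion

**Definition 1** (Conversion error). A converter $\mathsf K$ is a randomized map from $n$ labeled samples to $m$ labeled samples, where $n,m\ge1$. Set
$$\delta_\Delta(n,m)=\inf_{\mathsf K}\ \sup_{\rho(W_S,W_T)\le\Delta}\mathrm{TV}\big(\mathsf K\,\mathbb P_{W_S}^{\,n},\ \mathbb Q_{W_T}^{\,m}\big).$$

The effect of $\Delta$ is easy to separate out (see Section 6.1).

**Proposition 1.** In the linear model, for an absolute constant $c>0$,
$$\max\Big\{\delta_0,\ c\min\{1,\Delta\sqrt m/\sigma\}\Big\}\ \le\ \delta_\Delta\ \le\ \delta_0+\frac{\Delta\sqrt m}{2\sigma}.$$

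We therefore study $\delta=\delta_0(n,m)$. After a linear change of variables we may assume
$$\sigma=1,\qquad \Sigma_S=I,\qquad \Sigma_T=A^2,\qquad A=\mathrm{diag}(a_1,\dots,a_d),$$
where $a_1\ge\dots\ge a_d$ are the singular values of $\Sigma_T^{1/2}\Sigma_S^{-1/2}$. In the linear model, the ratio $r_S/r_T$ of [1] equals $a_d^{-2}$.

## 3 Main Results

Multiplying a linear sample by a constant changes both its covariance and its noise level. A scale parameter therefore enters the answer.

**Definition 2** (Fee and price). For $s>0$ let
$$f(s)=\|sA-I\|_F,\qquad \psi(s)=m s^2a_1^2+f(s)^2.$$
The *fee* is $F(s)=\min_{s'\ge s}f(s')^2$ and the *price* is $\Psi(s)=\min_{s'\ge s}\psi(s')$. We also write
$$F_0=\min_{s>0}f(s)^2=d-\frac{(\operatorname{tr}A)^2}{\operatorname{tr}A^2},\qquad \kappa=\max\{a_1,\ a_1/a_d\}.$$

The quantity $f(s)$ is the 2-Wasserstein distance between $\mathcal N(0,I)$ and $\mathcal N(0,s^2A^2)$.

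**Definition 3** (Noise mismatch). For $0<s\le1$ let $\tau_q(s)=\mathrm{TV}(\mathcal N(0,I_q),\mathcal N(0,s^{-2}I_q))$ and $\tau(s)=\tau_{mk}(s)$.

Thus $\tau(s)$ is the error of otherwise perfect target samples whose noise is too large by the factor $1/s$. In particular $\tau(1)=0$. The first three theorems concern the linear model.

**Theorem 1** (The price). For every $\varepsilon\in(0,1)$ there is $C=C(\varepsilon)$ such that, for all dimensions, covariances, sample sizes and $s\in(0,1]$:

- If $n\ge C\,\Psi(s)$, then $\delta\le\tau(s)+\varepsilon$.
- If $n\le \Psi(s)/C$, then $\delta\ge\tau(s)-\varepsilon$.

**Theorem 2** (The sharp fee). With the same quantifiers:

- If $\sqrt n\ge(1+\varepsilon)\sqrt{F(s)}+C\kappa\sqrt m$, then $\delta\le\tau(s)+\varepsilon$.
- If $\sqrt n\le\sqrt{F(s)}-C\kappa\sqrt m$, then $\delta\ge\tau(s)-\varepsilon$.

**Theorem 3** (The sharp rate). Consider any sequence of problems with $n\to\infty$, $\|A-I\|_F^2=o(n)$ and $ma_1^2/n\to\gamma\in(0,\infty)$. There is no restriction on $d$ or $k$.

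- If $\gamma<1$, then $\delta\to0$.
- If $\gamma>1$, then $\liminf\delta\ge\tau_1(\gamma^{-1/2})>0$.

**Theorem 4** (ReLU networks). In the one-hidden layer model, suppose $V$ has full column rank and $n\le d$. Then, for absolute constants $c,C>0$ and every $m\ge1$,
$$\delta\ \ge\ 1-Cn^2\exp\big(-c\min\{\ell,\ F_0/\kappa^6\}\big).$$

For the linear model with bounded $\kappa$, these results describe three regimes.

- **Below the fee.** Suppose $m=o(n)$. If $n$ is below $F_0$ by a constant factor, then $\delta\to1$. Between $F_0$ and $F(1)$, target samples can be produced, but only with inflated noise. The best inflation factor is asymptotically $1/s$, where $F(s)=n$.
- **Just above the fee.** If $F(1)\to\infty$, then $(1+o(1))F(1)$ source samples buy any number $m=o(F(1))$ of target samples.
- **Negligible fee.** If $n\gg\|A-I\|_F^2$, each source sample buys $a_1^{-2}$ target samples. The rate is set by the opposite end of the spectrum from $r_S/r_T$.

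We do not determine the sharp constant when the two parts of the price are comparable. Nor do we study converters that also receive genuine target samples.

## 4 Examples

**Stretching a few directions.** Let $a_j=2$ for $j\le r$ and $a_j=1$ otherwise, with $1\ll r\ll d$. Then
$$r_S/r_T=1,\qquad F(1)=r,\qquad F_0=\frac{r(d-r)}{d+3r}\sim r,\qquad \Psi(1)=4m+r.$$
In the linear model, one target sample costs $(1+o(1))r$ source samples, and $m\gg r$ target samples cost $(4+o(1))m$. Neither price depends on $d$. In the ReLU model with $\min\{r,\ell\}\ge C\log d$, even $d$ source samples cannot produce one target sample.

**Uniform stretching.** Let $A=aI$ with $a>1$. Fix $a,m,k$ and let $n/d\to\alpha>0$. Then $F(s)=d(sa-1)_+^2$, and Theorem 2 gives the exact limit
$$\delta\to\tau\big(\min\{1,(1+\sqrt\alpha)/a\}\big).$$

**A narrower target.** If $\Sigma_T\preceq\Sigma_S$, then $F(1)=F_0$, so the phase with inflated noise disappears. Moreover, Lemma 1(a) below gives $\delta=0$ whenever $n\ge m+\operatorname{rank}(\Sigma_S-\Sigma_T)$.

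## 5 Proof outline and proofs of Theorems 1–3

Write $G_p$ for a standard Gaussian matrix with $p$ rows. The source design is $X=G_n$, with label matrix $Y$, and a target design has the law of $X_T=G_mA$. If $G_p$ has $r$ columns and $B$ is fixed, each of the standard bounds [11, 12]
$$\|G_pB\|\le\|B\|_F+\|B\|(\sqrt p+t),\qquad \sigma_{\min}(G_p)\ge\sqrt p-\sqrt r-t \tag{5.1}$$
holds with probability at least $1-e^{-t^2/2}$. All lemmas are proved in the Appendix.

### 5.1 Constructing converters

It suffices to convert designs. Let $s'\ge s$, and suppose $X$ can be coupled with $G_m$ and a matrix $U$ so that $\|U\|\le1$ and $\Pr(UX\ne s'G_mA)\le\varepsilon$. Draw $U$ from its conditional law given $X$ and output
$$X'=UX/s',\qquad Y'=UY/s'+(s^{-2}I-s'^{-2}UU^\top)^{1/2}G',$$
where $G'$ is a fresh standard Gaussian matrix. Then $Y'-X'W^\top$ has i.i.d. $\mathcal N(0,s^{-2})$ entries independent of $X'$. Hence $\delta\le\tau(s)+\varepsilon$.

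For a random matrix $Z$, write *$n\rightsquigarrow Z$ with error $\varepsilon$* if there is a coupling in which $U$ has orthonormal rows and $\Pr(UG_n\ne Z)\le\varepsilon$. We use two elementary facts.

**Composition.** Suppose such a $U$ is drawn using only one block of columns. An independent block with i.i.d. centered Gaussian rows keeps its row law and its independence after multiplication by $U$. So $n\rightsquigarrow G_{n'}B_1$ and $n'\rightsquigarrow G_mB_2$ imply $n\rightsquigarrow G_m(B_1\oplus B_2)$, and the errors add. Columns that need no change are free.

**Gram criterion.** Let $X$ and $Z$ have $n$ and $m$ rows. If $X^\top X-Z^\top Z\succeq0$, then $Z=UX$ with $\|U\|\le1$. If this difference also has rank at most $n-m$, then $U$ can be taken with orthonormal rows. To see this, append $n-m$ rows to $Z$ so that the Gram matrices agree.

Below, $B$ is diagonal with entries $b_j\ge0$.

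**Lemma 1** (Few columns). Let $B$ be $r\times r$.

(a) If $B\preceq I$, then $m+r\rightsquigarrow G_mB$ with error $0$.

(b) If $\sqrt n\ge\sqrt r+\|B\|_F+\|B\|(\sqrt m+t)+t$, there is a coupling with $\|U\|\le1$ and $\Pr(UG_n\ne G_mB)\le2e^{-t^2/2}$. If also $n\ge m+r$, then $U$ can have orthonormal rows.

The next lemma is the main tool. Adaptively chosen mean shifts cost only their joint *operator* norm, so orthogonal shifts share one payment.

**Lemma 2** (Adapted shifts). Let $G_L$ have rows $g_1,\dots,g_L$. Let $M$ have rows $\mu_1,\dots,\mu_L$, where $\mu_i$ is a function of $g_1,\dots,g_{i-1}$ and a seed independent of $G_L$. If $\sqrt n\ge R+5\sqrt L+3t$, then $n\rightsquigarrow G_L+M$ with error $\Pr(\|M\|>R)+3e^{-t^2/2}$.

Averaging such shifts changes the covariance.

**Lemma 3** (Paying the fee). If $\sqrt n\ge(1+\varepsilon)\|B-I\|_F+C(\varepsilon)(1+\|B\|)\sqrt m$, then $n\rightsquigarrow G_mB$ with error $\varepsilon$.

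The sharp rate needs a second construction, which wastes almost no rows.

**Lemma 4** (Small changes). Suppose $n\to\infty$, $\|B-I\|\to0$ and $\|B-I\|_F^2=o(n)$. For every fixed $\eta\in(0,1)$, we have $n\rightsquigarrow G_{\lfloor(1-\eta)n\rfloor}B$ with error $o(1)$.

**Upper bound in Theorem 1.** Let $s'\ge s$ minimize $\psi$ and put $B=s'A$. If $\|B\|\ge1/2$, apply Lemma 3. Otherwise $1\le d\le4\|B-I\|_F^2$ and $\|B\|_F\le\sqrt d$, so Lemma 1(b) applies with $r=d$.

**Upper bound in Theorem 2.** Put $s^\circ=\max\{1,1/a_d\}$, so that $s^\circ a_1=\kappa\ge1$. Since $f$ increases beyond $s^\circ$, its minimizer $s'$ on $[s,\infty)$ satisfies $\|s'A\|\le\kappa$. Apply Lemma 3 to $s'A$.

**Upper bound in Theorem 3.** By passing to subsequences, assume either that $a_1\le1-c$ for a constant $c>0$, or that $\liminf a_1\ge1$.

In the first case $d\le f(1)^2/c^2=o(n)$, and Lemma 1(b) applies with $r=d$ and $t\to\infty$ slowly.

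In the second case choose $\theta_n\to0$ so slowly that $J=\{j:|a_j-1|>\theta_n\}$ has size $r=o(n)$. Fix $\eta>0$ with $1-\eta>\gamma$. Lemma 4 converts the columns outside $J$ and leaves $n'=\lfloor(1-\eta)n\rfloor$ rows. On $J$ we have $\|A_J\|_F\le f(1)+\sqrt r=o(\sqrt n)$. Also $m+r\le(\gamma+o(1))n\le n'$. Lemma 1(b) and composition finish the proof. ∎

### 5.2 Lower bounds

A converter can accurately label only those feature vectors that lie in the ellipsoid $\{X^\top u:|u|\le1\}$. We show that typical target features avoid it. Let $g\sim\mathcal N(0,I_d)$ and $h\sim\mathcal N(0,I_n)$ be independent.

**Lemma 5** (Testing a converter). Let $S\subset\mathbb R^d\setminus\{0\}$ be compact and $0<s\le1$. Let $P=P(X_T)$ be a $p\times m$ matrix with orthonormal rows. Call $X_T$ *typical* if $X_T^\top P^\top c\in S$ for every unit $c\in\mathbb R^p$. Then
$$\delta\ge\tau_{pk}(s)-\Pr(X_T\text{ is not typical})-2\Pr\big(\exists s'\ge s,\ z\in S:\ |s'z-g|\le|h|\big).$$

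**Lemma 6** (A typical set). For $t\ge3$ there is a compact set $S$ such that each of the following holds with probability $1-O(1/t)$, where the implied constant is absolute.

(i) $X_T^\top c\in S$ for all unit $c\in\mathbb R^m$.

(ii) $|s'z-g|\ge f(s')-3t(s'a_1\sqrt m+1)$ for all $s'>0$ and $z\in S$.

For Theorems 1 and 2, suppose that $\delta<\tau(s)-\varepsilon$, and fix $t$ large in terms of $\varepsilon$. We claim that some $s_1\ge s$ satisfies
$$f(s_1)\le\sqrt n+4t(s_1a_1\sqrt m+1). \tag{5.2}$$
Suppose not. Letting $s_1\to\infty$ gives $\|A\|_F\ge4ta_1\sqrt m$. Letting $s'\to\infty$ in (ii) then shows that $0\notin S$. Also, (ii) gives $|s'z-g|>\sqrt n+t$ for all $s'\ge s$ and $z\in S$. Lemma 5 with $P=I$ now yields $\delta\ge\tau(s)-O(1/t)$, a contradiction.

**Lower bound in Theorem 2.** The function $f(s')/s'=\|A-I/s'\|_F$ increases for $s'\ge s^\circ$. So if (5.2) holds at some $s_1>s^\circ$, it also holds at $s^\circ$. We may therefore take $s_1\le s^\circ$, which gives $\sqrt{F(s)}\le\sqrt n+8t\kappa\sqrt m$.

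**Lower bound in Theorem 1.** Choose $s_0=s_0(\varepsilon)>0$ with $\tau_1(s_0)\ge1-\varepsilon/2$. Let $c_0$ be the normalized first column of $X_T$. The first coordinate of $X_T^\top c_0$ has law $a_1\chi_m$, so it exceeds $a_1\sqrt m/t$ with probability $1-O(1/t)$.

Apply Lemma 5 at scale $s_0$, with $P=c_0^\top$ and the set $S'=S\cap\{z_1\ge a_1\sqrt m/t\}$. Since $\delta<1-\varepsilon$, the last event in that lemma has probability at least $\varepsilon/4-O(1/t)$. It therefore meets the event on which (ii) holds, $|h|\le\sqrt n+t$ and $|g_1|\le t$.

For such an outcome there are $s_2\ge s_0$ and $z\in S'$ with $|s_2z-g|\le\sqrt n+t$. The first coordinate gives $s_2a_1\sqrt m\le t(\sqrt n+2t)$. Together with (ii), this gives $\psi(s_2)\le Cn$.

If $s_2\ge s$, then $\Psi(s)\le Cn$ and we are done. Otherwise $s_2<s\le s_1$. The convex function $s'\mapsto f(s')-4ts'a_1\sqrt m$ is at most $C\sqrt n$ at $s_1$ and $s_2$, hence at $s$. Also $sa_1\sqrt m\le s_2a_1\sqrt m/s_0\le C\sqrt n$. Thus $\Psi(s)\le\psi(s)\le Cn$.

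**Lower bound in Theorem 3.** Since $a_1\le1+f(1)=o(\sqrt n)$, we have $m\to\infty$. Fix $s\in(\gamma^{-1/2},1)$. Apply Lemma 5 with $P=c_0^\top$ and the set $S\cap\{z_1\ge a_1(\sqrt m-t)\}$. For $z$ in this set and $s'\ge s$,
$$|s'z-g|\ge(s\sqrt\gamma-o(1))\sqrt n-|g_1|.$$
The right side exceeds $|h|$ with probability tending to one. Hence $\liminf\delta\ge\tau_1(s)-O(1/t)$. Let $t\to\infty$ and $s\downarrow\gamma^{-1/2}$. ∎

## 6 Appendix

### 6.1 Separating the Transfer Distance (Proof of Proposition 1)

We have $D_{KL}(\mathbb Q_{W_S}^m\|\mathbb Q_{W_T}^m)=m\rho^2/(2\sigma^2)$. Pinsker's inequality and the triangle inequality give the upper bound.

Clearly $\delta_\Delta\ge\delta_0$. Now take $W_S=0$ and $W_T\in\{0,W\}$, where $W$ has rank one and $\rho(0,W)=\Delta$. The converter's output has the same law in both cases. With $\Phi$ the normal distribution function,
$$2\delta_\Delta\ge\mathrm{TV}(\mathbb Q_0^m,\mathbb Q_W^m)=\mathbb E\big[2\Phi(\Delta\chi_m/2\sigma)-1\big]\ge 2c\min\{1,\Delta\sqrt m/\sigma\}.\qquad∎$$

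### 6.2 Converting Few Columns (Proof of Lemma 1)

(a) By composition it suffices to treat $r=1$. Given $x\sim\mathcal N(0,I_{m+1})$, let $z$ be $b_1$ times its first $m$ coordinates. Then $|z|\le|x|$, and the Gram criterion applies.

(b) Draw $G_m$ independently of $G_n$. By (5.1), $\|G_mB\|\le\sigma_{\min}(G_n)$ except with probability $2e^{-t^2/2}$. The difference of the Gram matrices is then positive semidefinite, and its rank is at most $r$. ∎

### 6.3 Realizing Adapted Shifts (Proof of Lemma 2)

We may assume $d\ge L$, by adding unshifted columns and deleting them at the end. We reveal $X=G_n$ by alternating right and left multiplications, as in Bolthausen's conditioning argument [13].

Before step $i$ we have orthonormal vectors $u_1,\dots,u_{i-1}\in\mathbb R^n$, orthonormal vectors $v_1,\dots,v_{i-1}\in\mathbb R^d$, and $g_1,\dots,g_{i-1}$. In particular $\mu_i$ is known. Let $\Pi_i$ project onto $\{u_1,\dots,u_{i-1}\}^\perp$. Step $i$ is as follows.

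1. Choose a unit vector $v_i\perp v_1,\dots,v_{i-1}$ so that $\mu_i$ lies in the range of $V_i=(v_1,\dots,v_i)$. Reveal $Xv_i$ and put $\xi_i=\Pi_iXv_i$.
2. Draw a fresh $h_i\sim\mathcal N(0,I_i)$. Choose a unit vector $u_i$ in the range of $\Pi_i$ with
$$V_i^\top X^\top u_i=h_i+V_i^\top\mu_i.$$
If there is none, declare failure and choose any unit vector in that range.
3. Reveal $X^\top u_i$ and put $g_i=V_ih_i+(I-V_iV_i^\top)X^\top u_i$.

Every direction is chosen using only revealed quantities and independent randomness. By induction and rotation invariance, the unrevealed block of $X$ remains standard Gaussian given the past. Hence, given the steps before $i$, we have $\xi_i\sim\mathcal N(0,\Pi_i)$ and $g_i\sim\mathcal N(0,I_d)$. So the $g_i$ have the required joint law. If no step fails, the matrix $U$ with rows $u_i^\top$ satisfies $UX=G_L+M$.

It remains to bound the failure probability. Let $\Xi=(\xi_1,\dots,\xi_L)$. Let $N$ be strictly upper triangular with fresh standard Gaussian entries. The $i$th column of $\Xi+U^\top N$ is $\mathcal N(0,I_n)$ given the past, so this matrix is standard Gaussian. Let $H$ be lower triangular with rows $h_i^\top$, padded with zeros. The matrix $T=H+MV_L$ is also lower triangular.

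A triangular Gaussian matrix is a conditional expectation of a full one, so its expected norm is at most $2\sqrt L$. By Gaussian concentration and (5.1), outside an event of the probability stated in the lemma,
$$\sigma_{\min}(\Xi)\ge\sqrt n-3\sqrt L-2t\ge R+2\sqrt L+t\ge\|T\|. \tag{6.1}$$

Assume (6.1), and suppose no step before $i$ failed. Let $\Xi_i=(\xi_1,\dots,\xi_i)$, and let $t_l\in\mathbb R^i$ consist of the first $i$ entries of row $l$ of $T$. For $l<i$ we have $\Xi_i^\top u_l=t_l$. Indeed, $u_l^\top\xi_j=u_l^\top Xv_j=T_{lj}$ when $j\le l$, and $u_l^\top\xi_j=0=T_{lj}$ when $j>l$.

Since $\Pi_iXV_i=\Pi_i\Xi_i$, the Gram matrix of $\Pi_iXV_i$ equals
$$\Xi_i^\top\Xi_i-\sum_{l<i}t_lt_l^\top\ \succeq\ t_it_i^\top,$$
where the inequality follows from (6.1). The range of $\Pi_i$ has dimension $n-i+1\ge i+1$. The Gram criterion therefore provides $u_i$, so step $i$ succeeds. ∎

### 6.4 From Shifts to Covariances (Proof of Lemma 3)

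Define $\eta$ by $(1-\eta)^{-1}=1+\varepsilon$. Put $K=\lceil2/\eta^3\rceil$ and $q=1-1/K$.

First convert the $r$ columns with $b_j<\eta$ by Lemma 1(a). This leaves $n-r$ rows, and
$$r\le(1+\varepsilon)^2\sum_{b_j<\eta}(b_j-1)^2.$$

On the remaining columns let $D=\mathrm{diag}(\theta(b_j))$, where $\theta(b)=\sqrt{b^2-1+q^2}-q$. We have $\theta(1)=0$, and for $b\ge\eta$,
$$0\le\theta'(b)\le\big(1-2/(K\eta^2)\big)^{-1/2}\le1+\varepsilon.$$
Hence $|\theta(b_j)|\le(1+\varepsilon)|b_j-1|$, and so $r+\|D\|_F^2\le(1+\varepsilon)^2\|B-I\|_F^2$.

Let $G^0,\dots,G^K$ be independent standard Gaussian matrices with $m$ rows, and put $Z^i=G^i+G^{i-1}D$. Apply Lemma 2 with seed $G^0$ and $L=Km$, bounding the shift by (5.1). It produces the stack $Z^1,\dots,Z^K$ with error $4e^{-t^2/2}$ provided
$$\sqrt{n-r}\ge\|D\|_F+R',\qquad R'=\|D\|(\sqrt{Km}+t)+5\sqrt{Km}+3t.$$
This holds if $\sqrt n\ge\sqrt{r+\|D\|_F^2}+R'$, which follows from the hypothesis for suitable $t(\varepsilon)$ and $C(\varepsilon)$.

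Finally, form $K^{-1/2}\sum_iZ^i$. This multiplies the stack by a matrix with orthonormal rows. The result has independent centered Gaussian entries. With $\theta=\theta(b_j)$, their variance in column $j$ is
$$\frac{\theta^2+(K-1)(1+\theta)^2+1}{K}=1+2q\theta+\theta^2=b_j^2.\qquad∎$$

### 6.5 Conversion with Little Waste (Proof of Lemma 4)

**Step 1: one small shift.** Fix $\alpha>\alpha'>1$. Let $p\to\infty$ with $N/p\to\alpha$ and $N'/p\to\alpha'$. We claim that for some $c>0$, we have $N\rightsquigarrow G_{N'}+M$ with error $o(1)$, uniformly over deterministic $M$ with $\operatorname{rank}M\le p$ and $\|M\|\le c\sqrt p$.

Append columns to $M$ so that $MM^\top$ is $c^2p$ times a projection of rank $p$. These columns can be deleted afterwards. Rotate the columns and set aside those with zero shift, which are free. We may thus assume that there are $p$ columns and $M^\top M=c^2pI$.

Put $X=G_N$, $Z=G_{N'}+M$ and $w=N-N'$. The laws of $X^\top X$ and $Z^\top Z$ are both invariant under orthogonal conjugation. Draw their spectra independently, and suppose that the singular values, in decreasing order, satisfy
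$$\sigma_i(X)\ge\sigma_i(Z)\quad(i\le p),\qquad \sigma_i(Z)\ge\sigma_{i+w}(X)\quad(i\le p-w). \tag{6.2}$$
The converse interlacing theorem [14] states that there is then an $N\times p$ matrix with the first list of singular values whose top $N'$ rows have the second list. Conjugate the two Gram matrices by one independent Haar rotation. They now have the correct laws, and their difference is positive semidefinite of rank at most $w$. Draw $X$ and $Z$ given their Gram matrices and apply the Gram criterion.

It remains to show that (6.2) holds with probability tending to one. Let $\nu_\alpha$ be the Marchenko–Pastur law, with density
$$\frac{\sqrt{4\alpha x-(x+\alpha-1)^2}}{2\pi x}\quad\text{on }\big[(\sqrt\alpha-1)^2,(\sqrt\alpha+1)^2\big].$$
For $u\in[0,1]$, let $q_\alpha(u)$ be the point of the support with mass $u$ above it. The Marchenko–Pastur theorem and (5.1) give $\max_i|\sigma_i(X)^2/p-q_\alpha(i/p)|\to0$ in probability. The same holds for $G_{N'}$ with $\alpha'$.

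In the interior of the support,
$$\partial_\alpha\,\nu_\alpha([x,\infty))=\frac1\pi\arccos\frac{x+\alpha-1}{2\sqrt{\alpha x}}\in\big(0,\tfrac12\big).$$
To check this, note that both sides vanish at the upper edge and have the same $x$-derivative. Outside the support the derivative is zero, and both edges increase strictly with $\alpha$. It follows that
$$q_\alpha(u)>q_{\alpha'}(u),\qquad q_{\alpha'}(u)>q_\alpha(u+\alpha-\alpha')$$
whenever the arguments lie in $[0,1]$. By continuity these inequalities have a uniform margin. Adding $M$ moves each singular value by at most $c\sqrt p$, so (6.2) follows for small $c$.

**Step 2: a triangular filter.** Fix a large integer $K$. Let $P$ be a $(K-1)\times K$ matrix with orthonormal rows and $P\mathbf 1=0$. Consider the map
$$E\mapsto P(I+E)(I+E)^\top P^\top$$
from strictly lower triangular $K\times K$ matrices to symmetric $(K-1)\times(K-1)$ matrices. Both spaces have dimension $K(K-1)/2$.

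The derivative at $0$ is injective. Indeed, $P(E+E^\top)P^\top=0$ implies $E+E^\top=\mathbf 1v^\top+v\mathbf 1^\top$ for some $v$, and the zero diagonal forces $v=0$. By the inverse function theorem, for $b$ near $1$ some $E(b)$ is mapped to $b^2I$, with $\|E(b)\|\le C_K|b-1|$. Put $D_{il}=\mathrm{diag}_j\big(E(b_j)_{il}\big)$.

**Step 3: reusing the rows.** Let $p=\lfloor n/(K+3)\rfloor$ and $w=\lfloor p/K\rfloor$. We produce $K$ batches of $p$ rows,
$$Z^i=G^i+M^i,\qquad M^i=\sum_{l<i}G^lD_{il},$$
where the $G^i$ are independent standard Gaussian matrices. By (5.1), $\|M^i\|=o(\sqrt p)$ with probability tending to one.

At stage $i$, condition on the earlier batches and apply Step 1 to all remaining rows. Use the shift $M^i$ on the first $p$ rows and zero on the others, losing $w$ rows. Remove the first $p$ rows as $Z^i$. In this coupling the other rows are standard Gaussian and independent of $G^1,\dots,G^i$, so they can be used again. At every stage $N'\ge n-Kp\ge3p$, so Step 1 applies, and the total error is $o(1)$.

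By Step 2, multiplying the stack by $P\otimes I_p$ gives a matrix with the law of $G_{(K-1)p}B$. For large $K$ and $n$ it has at least $(1-\eta)n$ rows. ∎

### 6.6 Testing a Converter (Proof of Lemma 5)

We use Gordon's min–max theorem [11] in the following form (see also [15]). Let $\mathcal I,\mathcal J$ be compact, and let $u:\mathcal I\to\mathbb R^n$, $v:\mathcal J\to\mathbb R^d$ and $\phi:\mathcal I\times\mathcal J\to\mathbb R$ be continuous. Then for every real $\theta$,
$$\Pr\Big(\min_{\mathcal I}\max_{\mathcal J}\,[u^\top Xv+\phi]<\theta\Big)\le2\Pr\Big(\min_{\mathcal I}\max_{\mathcal J}\,\big[|u|g^\top v+|v|h^\top u+\phi\big]\le \theta\Big).$$

Let $\mathcal I$ consist of the pairs $(u,z)$ with $|u|=1$ and $z$ in a compact set $T$. Let $\mathcal J$ be the unit ball and $\phi=-v^\top z$. The two min–max values are $\min_{|u|=1}\operatorname{dist}(X^\top u,T)$ and $(\operatorname{dist}(g,T)-|h|)_+$. Letting $\theta\downarrow0$ gives
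$$\Pr(X^\top u\in T\text{ for some unit }u)\le2\Pr(\operatorname{dist}(g,T)\le|h|). \tag{6.3}$$
This extends to closed $T$ by exhaustion.

Let $\mathcal E=\{X^\top u:|u|\le1\}$. The set $T=\{s'z:s'\ge s,\ z\in S\}$ is closed because $0\notin S$. By (6.3), the last term in the lemma bounds $\Pr(sS\cap\mathcal E\ne\emptyset)$.

Now fix a converter with output $(X',Y')$, and give $W$ i.i.d. $\mathcal N(0,1/\lambda)$ entries. Given $(X,Y,X',Y')$, the rows of $W$ are independent Gaussians with covariance $\Gamma_\lambda=(X^\top X+\lambda I)^{-1}$.

Let $\Omega_\lambda$ be the event that $z^\top\Gamma_\lambda z>s^{-2}$ for all $z\in S$. As $\lambda\downarrow0$, the compact sets $\{z:z^\top\Gamma_\lambda z\le1\}$ decrease to $\mathcal E$. Hence $\Pr(\Omega_\lambda^c)\to\Pr(sS\cap\mathcal E\ne\emptyset)$.

Consider the event that $X'$ is typical and $\|P(X')(Y'-X'W^\top)\|_F\le R$. For genuine target data it has probability at least
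$$\Pr(\chi_{pk}\le R)-\Pr(X_T\text{ is not typical}).$$
For converted data, suppose $\Omega_\lambda$ holds and $X'$ is typical. The $k$ columns of $P(X')(Y'-X'W^\top)$ are then conditionally independent Gaussians with covariance at least $s^{-2}I_p$. Their joint law is a mixture of translates of $\mathcal N(0,s^{-2}I_{pk})$. Translation cannot increase the mass of a centered ball, so the event has probability at most
$$\Pr(\chi_{pk}\le sR)+\Pr(\Omega_\lambda^c).$$

The difference of the two probabilities is at most the converter's worst-case error. Let $\lambda\downarrow0$ and use $\sup_R[\Pr(\chi_{pk}\le R)-\Pr(\chi_{pk}\le sR)]=\tau_{pk}(s)$. ∎

### 6.7 Constructing the Typical Set (Proof of Lemma 6)

Let $\mathcal L=\operatorname{span}\{I,A\}$ and
$$S_0=\big\{\zeta:\ |\zeta^\top AE\zeta-\operatorname{tr}AE|\le ta_1\|E\|_F\ \text{ for all }E\in\mathcal L\big\}.$$
Taking $E=I$ shows that $S_0$ is compact. Since $\operatorname{Var}(g^\top AEg)\le2a_1^2\|E\|_F^2$, Chebyshev's inequality in an orthonormal basis of $\mathcal L$ gives $\Pr(g\notin S_0)\le4/t^2$. Similarly, with probability at least $1-4/t^2$,
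$$|g^\top Eg-\operatorname{tr}E|\le t\|E\|_F\quad\text{for all }E\in\mathcal L. \tag{6.4}$$

Put $S=\{A\zeta:\operatorname{dist}(\zeta,S_0)\le\sqrt m+t\}$.

For (i), apply (6.3) to $G_m$ and $T=\{\zeta:\operatorname{dist}(\zeta,S_0)\ge\sqrt m+t\}$. The failure probability is at most $2\Pr(g\notin S_0)+2\Pr(\chi_m\ge\sqrt m+t)=O(1/t)$.

For (ii), assume (6.4) and put $B=s'A$ and $E=B-I\in\mathcal L$. For $\zeta\in S_0$,
$$|B\zeta-g|^2=\zeta^\top BE\zeta-g^\top Eg+(\zeta-g)^\top B(\zeta-g)\ \ge\ f(s')^2-t(s'a_1+1)f(s').$$
Here we used $B\succeq0$ and $\operatorname{tr}BE-\operatorname{tr}E=f(s')^2$. Hence $|B\zeta-g|\ge f(s')-t(s'a_1+1)$. Passing from $AS_0$ to $S$ loses at most $s'a_1(\sqrt m+t)$, which proves (ii). ∎

### 6.8 Proof of Theorem 4 (One-hidden Layer Model)

It suffices to take $m=1$. We show that a converter can label only multiples of source features, and that these point in the wrong directions.

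**A separating cone.** Let $\Lambda=dA^2/\operatorname{tr}A^2$ and $v=\|\Lambda-I\|_F^2$. Then $\|\Lambda\|\le\kappa^2$ and $F_0\le\|\Lambda^{1/2}-I\|_F^2\le v\le\kappa^2d$. Put
$$H=\Lambda-\Big(1+\frac v{2d}\Big)I,\qquad T=\{x:x^\top Hx\ge0\}.$$
We have $\operatorname{tr}H=-v/2$, $\operatorname{tr}\Lambda H=v/2$, $\|H\|_F^2\le2\kappa^2v$ and $\|H\|\le2\kappa^2$. By Bernstein's inequality for weighted chi-square sums, a source feature lies in $T$ with probability at most $2e^{-cF_0/\kappa^6}$. A target feature lies outside $T$ with at most the same probability.

**Activation patterns.** Let $W=\beta W_0$, where $W_0$ has independent standard Gaussian rows $\omega_1,\dots,\omega_\ell$ and $\beta$ will tend to infinity. The source sample is a randomization of $\mathcal D=(X,\varphi(XW_0^\top))$, whose law does not depend on $\beta$. Put
$$J_i=\{j:\omega_i^\top x_j>0\},\qquad L_i=\operatorname{span}\{x_j:j\in J_i\}.$$
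Since $n\le d$, the $x_j$ are almost surely linearly independent.

Call $\mathcal D$ *good* if no $x_j$ lies in $T$ and every pair $j\ne j'$ is contained in fewer than $0.4\ell$ of the sets $J_i$. Two source features have cosine at most $0.3$ except with probability $e^{-cd}$. In that case each neuron is independently active on both with probability at most $\frac14+\frac{\arcsin0.3}{2\pi}<0.3$. By Hoeffding's inequality,
$$\Pr(\mathcal D\text{ is not good})\le2ne^{-cF_0/\kappa^6}+n^2\big(e^{-cd}+e^{-\ell/50}\big). \tag{6.5}$$

If $\mathcal D$ is good, every nonzero $x\in T$ lies in fewer than $0.4\ell$ of the $L_i$. Otherwise the support of its expansion in the $x_j$ would lie in at least $0.4\ell$ of the $J_i$. That support would then be a single index $j$, forcing $x_j\in T$.

Fix a compact set $T_0\subset T\setminus\{0\}$. By compactness, for good $\mathcal D$ there is $r(\mathcal D)>0$ such that every $x\in T_0$ is within distance $r(\mathcal D)$ of fewer than $0.4\ell$ of the $L_i$.

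**The test.** Given a sample $(x',y')$, let $\hat y=V^+y'/\beta$, where $V^+$ is a left inverse of $V$. Let $\mathcal A$ be the event that $x'\in T_0$ and $|\hat y_i-\omega_i^\top x'|\le\beta^{-1/2}$ for at least $0.4\ell$ indices $i$.

For a genuine target sample, $\hat y=\varphi(W_0x')+V^+w/\beta$, and each neuron is independently active with probability $1/2$. Therefore
$$\liminf_{\beta\to\infty}\Pr(\mathcal A)\ge\Pr(x_T\in T_0)-e^{-\ell/50}.$$

For a converted sample and good $\mathcal D$, the event $\mathcal A$ requires an accurate prediction at some index $i$ with $\operatorname{dist}(x',L_i)\ge r(\mathcal D)$. Condition on $\mathcal D$ and the output. The component of $\omega_i$ in $L_i$ is then known. Its orthogonal component is standard Gaussian conditioned on the constraints $\omega_i^\top x_j\le0$ for $j\notin J_i$. By linear independence, these constraints have some probability $p_i(\mathcal D)>0$.

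So $\omega_i^\top x'$ has conditional density at most $1/(r(\mathcal D)p_i(\mathcal D))$, and
$$\Pr(\mathcal A\mid\mathcal D)\le\sum_i\frac{2\beta^{-1/2}}{r(\mathcal D)\,p_i(\mathcal D)}\longrightarrow0.$$
By dominated convergence, $\limsup_{\beta\to\infty}\Pr(\mathcal A)$ is at most the right side of (6.5). Subtract the two bounds, let $T_0$ increase to $T\setminus\{0\}$, and use $F_0\le d$. This proves the theorem. ∎
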